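# Grazing References and $1/t$ Convergence in Hybrid Model Reference Adaptive Control of Piecewise Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies how fast the hybrid adaptive controller of [1] converges when the plant has two modes and the periodic state of a linear reference model touches the switching hyperplane without crossing it. Under explicit conditions on the linearized adaptive loop, we find open sets of arbitrarily small initial errors from which the controller learns the jump of the vector field at the point of tangency, although the reference never enters the second mode. On these sets, repelling sliding motions excluded, the peak tracking error per period is of exact order $1/t$. For boundaries that do not involve the last state variable, we also give conditions under which the error is not integrable for all but a vanishing fraction of small initial errors.

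## 1 Introduction

Di Bernardo, Montanaro, Ortega and Santini [1], building on [2], showed that a set of switched integral gains makes a piecewise affine (PWA) plant track a reference model asymptotically, even along sliding solutions. Their proof gives no rate. For related schemes, exponential convergence is known when the modes are repeatedly activated and persistently excited and the switching obeys a dwell time [3], [4].

In [1] each switched gain is activated by the state of the *plant*. This suggests a question that appears not to have been asked: what happens to the gains of a region that the *reference* only touches? The situation arises when a periodic motion uses all the travel available before a compliant stop. One might expect such a region to become irrelevant as the error vanishes.

A scaling argument suggests otherwise. Let $c$ be the uncompensated part of the jump of the vector field. An error of size $E$ can carry the plant across the boundary for a time $\sqrt E$, which creates a new error of size $|c|\sqrt E$. The error can therefore sustain itself at the level $E\sim c^2$. The Lyapunov function then gives $\frac{d}{dt}c^2\sim-c^4$, so that
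$$|c|\sim t^{-1/2},\qquad E\sim t^{-1}.$$

We prove this law for bimodal plants, on open sets of initial states and under conditions on the monodromy matrix of the linearized loop. The proof reduces the closed loop to a map from one period to the next and compares each impulse with the decrease of the Lyapunov function. A measure argument then handles solutions that keep crossing the boundary too lightly to learn.

The square-root effect is classical for systems with fixed parameters [5], [6]. So are the role of the numbers $g_j$ below [7] and the finite excursions caused by a repelling tangency [8]. That an adaptive loop can create its own excitation is familiar from bursting [9]. The slow convergence in [10] concerns large initial errors, whereas the present effect occurs arbitrarily close to the origin. Concurrent learning [11] weakens the excitation requirement for PWA plants, but changes the adaptation law and needs linearly independent recorded data. To our knowledge, neither the algebraic rate nor the identification of a jump that the reference never crosses has been established before.

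## 2 Problem statement and definitions

Let the plant be
$$\dot x=A_ix+be_nu+b_ie_n\quad\text{if }x\in\Omega_i,\quad i=0,1. \tag{1}$$
Here $x\in\mathbb R^n$, $e_n=[0\ \cdots\ 0\ 1]^T$, $b>0$, and the $A_i$ are in control canonical form. For a nonzero vector $h$, the regions are
$$\Omega_1=\{x:h^T(x_*-x)>0\},\qquad \Omega_0=\mathbb R^n\setminus\Omega_1 .$$
We write $h_n=h^Te_n$. In a mechanical oscillator, a velocity threshold has $h_n\ne0$ and a position stop has $h_n=0$.

The reference model is $\dot{\hat x}=\hat A\hat x+\hat be_nr$, where $\hat b>0$, $\hat A$ is in the same canonical form, and $P\hat A+\hat A^TP=-Q<0$ for some $P=P^T>0$. Put $x_e=\hat x-x$ and $y_e=e_n^TPx_e$. The following is assumed throughout.

**Assumption 1.** The input $r$ is $C^2$ and $T$-periodic, and $\hat x$ is its $T$-periodic response, with $\hat x(0)=x_*$. The function $\hat q=h^T(x_*-\hat x)$ is negative outside $T\mathbb Z$, and $\ddot{\hat q}(0)=-a<0$.

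The plant is in $\Omega_1$ when
$$q:=\hat q+h^Tx_e>0 .$$
Solutions are understood in the sense of Filippov [12]. Thus the mode indicator $\sigma(t)\in[0,1]$ is measurable, equals $1$ where $q>0$, and equals $0$ where $q<0$.

We set $t_k=(k-\frac12)T$ and $I_k=[t_k,t_{k+1}]$, and take $t_0$ as the initial time. We call $k$ a *contact period* if $\mu_k:=\int_{I_k}\sigma\,dt>0$. The notation $f\asymp g$ means that $f$ lies between two positive constant multiples of $g$.

The problem is to determine the rate at which $x_e$ tends to zero.

## 3 Control strategy and convergence rates

With $w=[x^T\ r]^T$ and constants $\alpha,\beta,\rho>0$, the controller of [1] reads
$$u=(K_I+\beta y_ew^T)w+K_{0A}+\sigma(K_1x+K_{A1}),$$
$$\dot K_I=\alpha y_ew^T,\quad \dot K_{0A}=\rho y_e,\quad \dot K_1=\rho\sigma y_ex^T,\quad \dot K_{A1}=\rho\sigma y_e .$$
The gains start from zero in [1]. Here their initial values are arbitrary, as they would be after a change in the plant. The gain errors are
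$$\psi_I=[\,e_n^T(\hat A-A_0)\ \ \hat b\,]-bK_I,\qquad \psi_{A0}=-b_0-bK_{0A},$$
$$\psi_1=e_n^T(A_0-A_1)-bK_1,\qquad \psi_{A1}=b_0-b_1-bK_{A1}.$$
Let $\phi=(\sqrt{b\alpha}\,w,\sqrt{b\rho})$, $\theta=(\psi_I^T/\sqrt{b\alpha},\psi_{A0}/\sqrt{b\rho})$ and $m=\psi_1x+\psi_{A1}$. The state $X=(x_e,\theta,\psi_1,\psi_{A1})$ obeys
$$\begin{aligned}\dot x_e&=\hat Ax_e+e_n\big(\phi^T\theta-b\beta|w|^2y_e+\sigma m\big),&\dot\theta&=-\phi y_e,\\ \dot\psi_1&=-b\rho\sigma y_ex^T,&\dot\psi_{A1}&=-b\rho\sigma y_e .\end{aligned}\tag{2}$$
For every signal $\sigma$, the Lyapunov function of [1] satisfies
$$V=x_e^TPx_e+|\theta|^2+\frac{|\psi_1|^2+\psi_{A1}^2}{b\rho},\qquad \dot V=-D,\qquad D=x_e^TQx_e+2b\beta|w|^2y_e^2. \tag{3}$$

We call $c=\psi_1x_*+\psi_{A1}$ the *residual jump*. It vanishes exactly when the switched gains cancel the discontinuity of (1) at $x_*$. A solution *obeys the $1/t$ law* if, for large $k$ and $t$,
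$$\max_{I_k}|x_e|\asymp 1/k,\qquad |c(t)|\asymp t^{-1/2}.$$

Let $\hat\phi,\hat w$ be the values of $\phi,w$ along the reference, and let $S$ be the span of the vectors $\hat\phi(t)$. The reference is *exciting* if $S=\mathbb R^{n+2}$. In the spirit of [13], split $\theta=\theta_S+\theta_\perp$ orthogonally along $S$, and put
$$z=(x_e,\theta_S),\qquad |z|^2=x_e^TPx_e+|\theta_S|^2,\qquad \mathbf e=(e_n,0),\qquad \mathbf h=(h,0).$$
Then
$$\dot z=F(t)z+f+\sigma m\,\mathbf e,\qquad F=\begin{bmatrix}\hat A-b\beta|\hat w|^2e_ne_n^TP&e_n\hat\phi^T\\-\hat\phi\, e_n^TP&0\end{bmatrix}. \tag{4}$$
Both $f$ and $\dot\theta_\perp$ are polynomials in $(z,\theta_\perp)$ with periodic coefficients. On bounded sets,
$$f=O\big(|x_e|(|z|+|\theta_\perp|)\big),\qquad \dot\theta_\perp=O(|x_e|^2). \tag{5}$$
Let $\Phi$ be the transition matrix of $F$ on $\mathbb R^n\times S$, and define
$$M=\Phi(T,0),\qquad g_j=\mathbf h^TM^j\mathbf e,\qquad z_k=\Phi(0,-T/2)z(t_k),\qquad c_k=c(t_k).$$

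The next assumption makes the plant return to the boundary.

**Assumption 2.** For a given sign $\varsigma\in\{-1,1\}$, one of the following holds.

(a) $M$ has no positive real eigenvalue and $(\mathbf h^T,M)$ is observable.

(b) $M$ has a simple eigenvalue $\lambda_1>0$ that exceeds all others in modulus, and $\varsigma\lim_j g_j/\lambda_1^j>0$.

Under Assumption 2, Section 4.2 constructs a closed convex cone $\mathcal C$ with nonempty interior and an integer $N$ such that
$$\max_{0\le j\le N}\mathbf h^TM^j\zeta>0\qquad\text{for all }\zeta\in\mathcal C\setminus\{0\}. \tag{6}$$
In case (a), $\mathcal C$ is the whole space. We fix a small $\kappa_0>0$, let $\varepsilon>0$ be sufficiently small, and consider the open set of initial states
$$\mathcal U_\varsigma=\big\{V<\varepsilon^2,\ \ \varsigma c_0>0,\ \ 0<|z_0|<\kappa_0|c_0|^{2/3},\ \ z_0\in\operatorname{int}\mathcal C\big\}.$$

Finally, sliding is repelling where $h_nm>0$. A solution is *admissible* if $\sigma\in\{0,1\}$ at almost every such time. Attracting sliding is allowed.

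**Theorem 1.** *Suppose that the reference is exciting or that $V(t_0)<\varepsilon^2$. Along every Filippov solution, $z\to0$ and all the gains converge. If there are finitely many contact periods, then $x_e\to0$ exponentially.*

**Theorem 2.** *Let $h_n\neq0$, and let Assumption 2 hold with $\varsigma=\operatorname{sign}h_n$.*

*(i) Every admissible solution starting in $\mathcal U_\varsigma$ obeys the $1/t$ law.*

*(ii) Suppose that $n=1$, the reference is exciting and (a) holds. Then every admissible solution, from any initial state, either obeys the $1/t$ law or has $x_e\to0$ exponentially.*

**Theorem 3.** *Let $h_n=0$, let Assumption 2 hold, and let $g_j\ne0$ for $1\le j\le N+1$.*

*(i) For almost every initial state in $\mathcal U_\varsigma$ the solution is unique, $c(t)\to0$, and*
$$\int_0^\infty|x_e|\,dt=\infty,\qquad \liminf_{t\to\infty}\ t\int_t^\infty|x_e|^2\,d\tau>0. \tag{7}$$

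*(ii) If the reference is exciting and (a) holds, then $c(t)\to0$ for almost every initial state in the whole state space.*

**Theorem 4.** *Let $h_n=0$ and $G:=\sum_{j\ge1}g_j\ne0$. Suppose that $M\big(I+\mathbf e\mathbf h^T/(2G)\big)$ has spectral radius less than one, which is the case if all $g_j$ have the same sign. Then there is an open set of initial states, with the origin in its closure, from which every Filippov solution satisfies*
$$\max_{I_k}|x_e|\asymp c_k^2\asymp\frac1{c_0^{-2}+k},\qquad k\ge0. \tag{8}$$
*Moreover, there is $\kappa_1>0$ with the following property. If $\Omega_1$ is displaced to $\{h^T(x_*-x)>\delta\}$, then (8) still holds, with constants independent of $\delta$, as long as $c_0^{-2}+k\le\kappa_1/|\delta|$.*

### Remarks

- The condition $|z_0|<\kappa_0|c_0|^{2/3}$ removes only a fraction $O(\sqrt\varepsilon)$ of the ball $V<\varepsilon^2$. Case (a) does not involve $\varsigma$, so in that case (7) holds on all of the ball except such a fraction. In case (b), $\mathcal U_\varsigma$ occupies a fraction that stays bounded away from zero as $\varepsilon\to0$.

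- Exact tangency is not generic. Theorem 4 shows that a small clearance or overlap $\delta$ leaves the algebraic decay in force for a time of order at least $1/|\delta|$.

- Equations (2) do not contain $A_i$ or $b_i$. The results therefore apply even to a linear plant, for which the discontinuity comes from the controller alone.

- Admissible solutions exist from every initial state. Sample and hold the indicator of $\Omega_1$, and let the sampling step tend to zero. By (3) a subsequence converges to a Filippov solution. Near a point where $h_nm>0$, either $\dot q>0$ in mode $1$ or $\dot q<0$ in mode $0$. The held signal thus switches at most once there, and its limit takes only the values $0$ and $1$.

- Section 4.6 gives examples satisfying the hypotheses of every statement above.

## 4 Proof of the convergence rates

Fix $R$ with $V(t_0)\le R$, taking $R=1$ in the local statements. Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $R$, the boundary and the coefficients of (2).

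Along $\dot z=Fz$ we have $\frac d{dt}|z|^2\le-x_e^TQx_e$. If $x_e$ vanishes over a period, then $\theta_S$ is constant and orthogonal to $S$, so $z=0$. Hence $\|M\|<1$.

Let
$$\gamma=b\rho(1+|x_*|^2),\qquad \eta=\psi_1-\frac{b\rho}{\gamma}\,c\,x_*^T,\qquad W=|z|^2+\frac{c^2}\gamma,\qquad W_k=W(t_k).$$
From (2), $\dot c=-\sigma y_e\big(\gamma+b\rho\,x_*^T(x-x_*)\big)$, and therefore
$$\dot W=-D+2\sigma y_e\,\eta(x-x_*)-2\theta_\perp^T\dot\theta_\perp,\qquad |\dot\eta|\le C\sigma|y_e||x-x_*|. \tag{9}$$

### 4.1 Evaluation of the error over one period

On $I_k$ write $s=t-kT$, and define
$$Z_k=\max_{I_k}|z|,\qquad \xi_k=\int_{I_k}\sigma m\,dt,\qquad \omega_k=Z_k^{1/2}+\max_{I_k}|\theta_\perp|,\qquad J_k=\{t\in I_k:q\ge0\}.$$
Assumption 1 gives $\hat q\le-s^2/C$, so
$$s^2\le C|x_e(t)|\quad\text{on }J_k. \tag{10}$$
Since $\sigma=0$ outside $J_k$, it follows that
$$\mu_k\le CZ_k^{1/2},\qquad \max_{I_k}|c-c_k|\le CZ_k^{3/2}. \tag{11}$$
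With $v=\dot{\hat x}(0)$, we also have on $J_k$
$$x-x_*=vs+O(Z_k),\qquad m=c_k+\psi_1v\,s+O(Z_k). \tag{12}$$

**Lemma 1.** *If $\omega_k$ is sufficiently small, then*
$$z(t)=\Phi(s,0)\Big(z_k+\mathbf e\int_{t_k}^t\sigma m\,d\tau\Big)+O(\omega_kZ_k),\qquad t\in I_k, \tag{13}$$
$$z_{k+1}=M(z_k+\xi_k\mathbf e)+O(\omega_kZ_k), \tag{14}$$
$$Z_k\asymp|z_k|+|\xi_k|\asymp\|x_e\|_{\mathcal L_2(I_k)}. \tag{15}$$

*Proof.* Integrating (4) gives $|\xi_k|\le CZ_k$. By (10)–(12),
$$\int_{I_k}\sigma|m|\le|\xi_k|+2\int_{I_k}\sigma|m-c_k|\le CZ_k. \tag{16}$$
On $J_k$ we have $\Phi(0,s)=I+O(Z_k^{1/2})$. Variation of constants and (5) now give (13), and hence (14).

Put $Y=|z_k|+|\xi_k|+\omega_kZ_k\le CZ_k$. At the first and last points of $J_k$, if there are any, (13) gives $|z|\le CY$. By (10), $|s|\le C\sqrt Y$ on all of $J_k$. Thus
$$\int_{I_k}\sigma|m-c_k|\le C\sqrt Y\,(\sqrt Y+Z_k)\le CY .$$
The first inequality of (16) and (13) give $Z_k\le CY$. Absorbing the term $\omega_kZ_k$ proves the first equivalence in (15).

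By (13), $x_e$ differs in $\mathcal L_2(I_k)$ by $O(\sqrt{\omega_k}Z_k)$ from the first block of $\Phi(s,0)(z_k+\xi_k\mathbf 1_{s>0}\mathbf e)$. The $\mathcal L_2$ norm of that block is a norm on pairs $(z_k,\xi_k)$. Indeed, if the block vanishes, then so does its jump $\xi_ke_n$, and then $z_k=0$ as above. This proves the second equivalence. ∎

*Proof of Theorem 1.* By (3), $X$ is bounded and $x_e$ is square integrable and Lipschitz. Hence $x_e\to0$, as in [1]. By (5) and (10), $f\to0$ and $\mu_k\to0$. Thus $z_{k+1}=Mz_k+o(1)$, and $Z_k\to0$.

Lemma 1 now applies for large $k$ and gives $\sum Z_k^2<\infty$. By (5) and (9)–(12), the integrals of $|\dot\theta_\perp|$, $|\dot\eta|$ and $|\dot W|$ over $I_k$ are $O(Z_k^2)$. So $\theta_\perp$, $\eta$ and $c^2$ converge. Since $c$ is continuous it converges too, and therefore all the gains do.

If $\mu_k=0$, then $|z_{k+1}|\le(\|M\|+C\omega_k)|z_k|$ and $Z_k\asymp|z_k|$. This proves the last assertion. ∎

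### 4.2 Evaluation of the error near the origin

Let $V(t_0)<\varepsilon^2$. Then $\omega_k\le2\sqrt\varepsilon$ and $|\psi_1|+|c|+|\eta|\le C\varepsilon$. By (10)–(12), $|\xi_k-c_k\mu_k|\le C\sqrt\varepsilon Z_k$, so Lemma 1 gives
$$z_{k+1}=M(z_k+c_k\mu_k\mathbf e)+O(\sqrt\varepsilon Z_k),\qquad Z_k\asymp|z_k|+|c_k|\mu_k. \tag{17}$$
Fix $\lambda\in(\|M\|,1)$. Young's inequality applied to $|c_k|\mu_k\le C|c_k|Z_k^{1/2}$ yields
$$Z_k\le C(|z_k|+c_k^2),\qquad |z_{k+1}|\le\lambda|z_k|+Cc_k^2. \tag{18}$$
The last two terms of $\dot W$ in (9) have integral $O(\varepsilon Z_k^2)$ over $I_k$. Hence (15) gives
$$W_k-W_{k+1}\asymp Z_k^2. \tag{19}$$

**Lemma 2.** *Let $V(t_0)<\varepsilon^2$ and $|z_0|<\kappa_0|c_0|^{2/3}$. Then $c$ never vanishes, and $Z_k\le Cc_k^2$ for large $k$. If in addition $c\to0$, then (7) holds.*

*Proof.* Choose $\tau>0$ such that $\lambda':=\lambda(1-\tau)^{-2}<1$. Suppose that $|z_k|<\kappa_0|c_k|^{2/3}$. By (11) and (18),
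$$\max_{I_k}|c-c_k|\le C(\kappa_0^{3/2}+\varepsilon^2)|c_k|\le\tau|c_k|$$
when $\kappa_0$ and $\varepsilon$ are small. Consequently
$$\frac{|z_{k+1}|}{|c_{k+1}|^{2/3}}\le\lambda'\kappa_0+C\varepsilon^{4/3}<\kappa_0,\qquad \frac{|z_{k+1}|}{c_{k+1}^2}\le\lambda'\frac{|z_k|}{c_k^2}+C .$$
Induction and (18) prove the first two claims.

For large $k$ we now have $W_k\asymp c_k^2$ and $|c_{k+1}-c_k|\le C|c_k|^3$. Hence $c_{k+1}^{-2}\le c_k^{-2}+C$, and $\liminf kW_k>0$. If $c\to0$, summing (19) and using (15) gives $\int_{t_k}^\infty|x_e|^2\asymp W_k$. This proves the second part of (7).

Finally, for large $k$,
$$\int_{I_k}|x_e|\ \ge\ \frac1{Cc_k^2}\int_{I_k}|x_e|^2\ \ge\ \frac1C\Big(1-\frac{W_{k+1}}{W_k}\Big).$$
The sum of the right-hand sides diverges, because $W_k$ is positive and decreases to zero. ∎

We next construct the cone in (6).

In case (a), the characteristic polynomial $\chi(p)$ of $M$ is positive on $[0,\infty)$. By Pólya's theorem [14, Theorem 56], all coefficients of $(1+p)^l\chi(p)$ are then positive for large $l$. Let $N$ be the degree of this product. By the Cayley–Hamilton theorem, a combination of the numbers $\mathbf h^TM^j\zeta$, $0\le j\le N$, with positive weights is zero. If none of them is positive, all vanish, and observability gives $\zeta=0$.

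In case (b), take right and left eigenvectors $v_1,\ell$ for $\lambda_1$, with $\ell^Tv_1=1$ and $\mathbf h^Tv_1>0$. Then $\varsigma\ell^T\mathbf e>0$. Give $\ker\ell^T$ a norm $\|\cdot\|_*$ in which $M$ has norm less than $\lambda_1$, and set
$$\mathcal C=\{uv_1+\zeta':\ \ell^T\zeta'=0,\ \|\zeta'\|_*\le Lu\},$$
with $L$ so large that $\varsigma\mathbf e\in\mathcal C$. Since $\lambda_1^{-j}M^j\to v_1\ell^T$, (6) holds for large $N$.

**Lemma 3.** *For a solution starting in $\mathcal U_\varsigma$, every $z_k$ lies in $\mathcal C$. If $z_k\neq0$, one of $k,\dots,k+N$ is a contact period.*

*Proof.* The first claim needs proof only in case (b). On $\mathcal C$ we have $|\zeta|\asymp\ell^T\zeta$. So if $z_k\in\mathcal C$, the vector $z_k+c_k\mu_k\mathbf e$ lies in $\mathcal C$ and has norm $\asymp Z_k$. Since $M$ maps $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$, the error in (17) cannot take $z_{k+1}$ outside $\mathcal C$.

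Suppose that $\mu_k=\dots=\mu_{k+N}=0$. Lemma 1 gives, for $0\le j\le N$,
$$0\ge q\big((k+j)T\big)=\mathbf h^TM^jz_k+O(\sqrt\varepsilon\,|z_k|).$$
By (6) and compactness this forces $z_k=0$. ∎

In case (a) with an exciting reference, $\omega_k\to0$ along every solution. The second claim of Lemma 3 then holds for large $k$ from any initial state, with the same proof.

### 4.3 The case $h_n\neq0$: proof of Theorem 2

(i) By Lemma 2, $h_nc_k>0$ for all $k$. We first show that a contact cannot cancel the error.

If $\mu_k>0$, then $h^Tx_e\ge0$ at the first point of $J_k$, and (13) gives $\mathbf h^Tz_k\ge-C\sqrt\varepsilon Z_k$. Applying $\mathbf h^TM^{-1}$ to (17), we obtain
$$|h_nc_k|\mu_k\le C|z_{k+1}|+C\sqrt\varepsilon Z_k .$$
This is trivial if $\mu_k=0$. By (17), $|z_k|$ satisfies a bound of the same form. Therefore
$$Z_k\le C|z_{k+1}|\le CZ_{k+1}. \tag{20}$$
In particular no $z_k$ vanishes.

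Next we show that every late contact has full size. For large $k$, (12) and $Z_k\le Cc_k^2$ give $|m-c_k|\le|c_k|/2$ on $J_k$. By admissibility, $\sigma\in\{0,1\}$ almost everywhere on $I_k$.

If $\mu_k>0$, there is then a time in $J_k$ at which (4) holds with $\sigma=1$ and $\dot q=0$. To find it, take a positive maximum of $q$ if there is one. Otherwise use the fact that $\dot q=0$ almost everywhere on $\{q=0\}$. At that time
$$0=\dot{\hat q}+O(Z_k)+h_nm,\qquad |\dot{\hat q}|\le CZ_k^{1/2}.$$
Hence $Z_k\ge c_k^2/C$.

By Lemma 3, each large $k$ comes at most $N$ periods after a contact period. Since $c_k^2\asymp W_k$ and $W_k$ decreases, (20) extends the lower bound to all large $k$. Thus $Z_k\asymp c_k^2\asymp W_k$, and (19) becomes
$$W_k-W_{k+1}\asymp W_k^2 .$$
It follows that $W_k\to0$ and $W_{k+1}^{-1}-W_k^{-1}\asymp1$, so $W_k\asymp1/k$. The $1/t$ law follows from (11) and (15).

(ii) Here $\theta_\perp=0$, and $\dot{\hat q}(0)=0$ gives $v=0$. By (12), $x-x_*$ and $m-c_k$ are $O(Z_k)$ on $J_k$. Since $Z_k\to0$, estimates (17)–(19) hold for large $k$ with $\varepsilon$ as small as desired, whatever the size of $\psi_1$.

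If $|z_k|\ge\kappa_0|c_k|^{2/3}$ for all large $k$, then (18) gives $|z_{k+1}|\le\lambda|z_k|+C|z_k|^3$ and $Z_k\le C|z_k|$. Convergence is then exponential.

Otherwise $c$ eventually has a fixed sign and $Z_k\le Cc_k^2$. This is clear if $\lim c\ne0$, and follows from the induction in Lemma 2 if $\lim c=0$. For large $k$, $m$ then has the sign of $c$ on $J_k$. Two cases remain.

- If $hc>0$, (20) shows that either $Z_k=0$ for all large $k$ or $z_k\neq0$ for all large $k$. In the latter case the proof of (i) applies.
- If $hc<0$, then $y_em\le0$ on $J_k$, because $hx_e\ge0$ there. Hence $\frac d{dt}|z|^2\le-D$, and (15) gives exponential convergence. ∎

### 4.4 The case $h_n=0$: proof of Theorem 3

A contact can now be arbitrarily light, so the preceding argument fails. We show instead that the solutions with $\lim c\ne0$ form a null set.

*Step 1: almost every solution crosses transversally.* We have $\dot q=\dot{\hat q}+h^T\hat Ax_e$ in both modes. The rows $h^T$ and $h^T\hat A=(0,h_1,\dots,h_{n-1})$ are independent. Call a solution *regular* if it never satisfies $q=\dot q=0$.

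Up to the first such time, solutions are unique in both time directions. The flow map is injective, piecewise smooth and locally bi-Lipschitz. A crossing multiplies its Jacobian by the ratio of the two values of $\dot q$, which is $1$. On $V\le R$ the Jacobian at time $t$ is therefore at least $e^{-C(t-t_0)}$.

We use an argument of the type given in [15]. Fix $\bar t$. A solution that first reaches $q=\dot q=0$ during $[t_0+\epsilon,\bar t\,]$ spends the preceding time $\epsilon$ in $\{|q|+|\dot q|\le C\epsilon\}$. At each time this set has volume $O(\epsilon^2)$ within $V\le R$. By Fubini's theorem, the corresponding initial states have measure at most $C(\bar t)\epsilon$. Letting $\epsilon\to0$ shows that almost every solution is regular.

Preimages of null sets under the flow are thus null. In particular, $z_k\neq0$ for all $k$, for almost every initial state. By Lemma 3 and the comment following it, successive contact periods are then eventually at most $N+1$ apart, in both (i) and (ii).

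*Step 2: the exceptional set.* Let $\nu>0$ be a small constant, and take $\varepsilon\le\nu$ in case (i). For a rational $\bar c\ne0$, let $E$ be the Borel set of initial states with $V\le R$ whose solution is regular and has the following properties:

- $|c-\bar c|\le\nu|\bar c|$, $|z|\le\nu^2\bar c^2$ and $|\theta_\perp|\le\nu$ at all times;
- $0$ is a contact period, and every contact period is followed by another within $N+1$ periods.

By Theorem 1 and periodicity, any solution retained in Step 1 with $\lim c\ne0$ has $X(t_k)\in E$ for some $k$ and $\bar c$. It suffices to prove that $E$ is null. Note that $|\bar c|\le C$ if $E$ is nonempty. The constants below do not depend on $\bar c$ or $\nu$.

*Step 3: comparison of two solutions.* For a solution in $E$, contact occurs only in a window $|s|\le C\nu|\bar c|$. In this window $|\dot q|\le C\nu|\bar c|$, and $\ddot q\le-a/2$ wherever $q<0$. So $q$ has no negative local minimum there, and each contact period contains a single contact interval.

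Write $X=(z,\theta_\perp,\psi_1,\psi_{A1})$. Extend $F,\mathbf e,\mathbf h$ by zeros, and hence $\Phi$ and $M$ by the identity. Then
$$\dot X=FX+\mathsf f(t,X)+\sigma\,\mathsf g(t,X).$$
Under the bounds defining $E$, $\mathsf f$ has Lipschitz constant $O(\nu)$. The function $\mathsf g$ is Lipschitz and equals $\bar c\,\mathbf e+O(\nu|\bar c|)$ in the window.

For two solutions $X,\tilde X$ in $E$, put $\Delta_k=\Phi(0,-T/2)(X-\tilde X)(t_k)$. If neither has contact in period $k$, then
$$\Delta_{k+1}=M\Delta_k+O(\nu|\Delta_k|). \tag{21}$$

Suppose that both have contact, on the intervals $(s_1,s_1+\mu)$ and $(\tilde s_1,\tilde s_1+\tilde\mu)$ of the local time $s$, with $s_1\le\tilde s_1$. Set
$$\Xi=\bar c\,(\mu-\tilde\mu),\qquad \Theta=|\Delta_k|+|\bar c|\big(|s_1-\tilde s_1|+|\mu-\tilde\mu|\big).$$
Since $|\bar c|\int_{I_k}|\sigma-\tilde\sigma|\le2\Theta$, Gronwall's inequality gives $|X-\tilde X|\le C\Theta$ on $I_k$. Variation of constants then gives
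$$\Delta_{k+1}=M(\Delta_k+\Xi\,\mathbf e)+O(\nu\Theta). \tag{22}$$
Both solutions follow mode $0$ until $s_1$, so $q(s_1)-\tilde q(s_1)=\mathbf h^T\Delta_k+O(\nu|\Delta_k|)$. The left-hand side equals $\tilde q(\tilde s_1)-\tilde q(s_1)=O(\nu\Theta)$. Hence
$$|\mathbf h^T\Delta_k|\le C\nu\Theta. \tag{23}$$

It remains to control the entry times. Taylor's formula and $q(s_1)=q(s_1+\mu)=0$ give
$$\dot q(s_1)=-\mu\int_0^1(1-\tau)\,\ddot q(s_1+\tau\mu)\,d\tau .$$
In mode $1$, $\ddot q$ is a bounded Lipschitz function of $(t,X)$, and $\mu,\tilde\mu\le C\nu$. Subtracting the corresponding formula for $\tilde q$ yields
$$|\dot q(s_1)-\dot{\tilde q}(\tilde s_1)|\le C|\mu-\tilde\mu|+C\nu\big(|s_1-\tilde s_1|+|\Delta_k|\big).$$
The left-hand side is at least $\frac a2|s_1-\tilde s_1|-C|\Delta_k|$, because $\ddot{\tilde q}\le-a/2$ on $(s_1,\tilde s_1)$. Therefore
$$\Theta\le C(|\Delta_k|+|\Xi|). \tag{24}$$

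*Step 4: expansion.* Since $g_1,\dots,g_{N+1}$ are nonzero, there is $\kappa>0$ such that $M\mathbf e,\dots,M^{N+1}\mathbf e$ lie in the interior of
$$\mathcal K=\{\Delta:|\mathbf h^T\Delta|\ge\kappa|\Delta|\}.$$
Let $\Delta_k\in\mathcal K$ at a common contact period. For small $\nu$, (23) and (24) give $|\Delta_k|\le C\nu|\Xi|$. By (21) and (22), up to and including the index $k+j$ of the next contact period,
$$\Delta_{k+j}=\Xi\,\big(M^j\mathbf e+O(\nu)\big),\qquad 1\le j\le N+1 .$$
For small $\nu$ this implies $\Delta_{k+j}\in\mathcal K$ and $|\Delta_{k+j}|\ge4^j|\Delta_k|$.

Consider any line of initial states along which $\Delta_0$ is parallel to $M\mathbf e$. Two points of $E$ on this line with the same contact periods among $0,\dots,K$ satisfy $|\Delta_0|\le4^{-K}|\Delta_K|\le C4^{-K}$. There are at most $2^K$ such patterns. So $E$ meets the line in a set of length at most $C2^{-K}$ for every $K$, and $E$ is null by Fubini's theorem.

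Thus $c\to0$ almost everywhere in both (i) and (ii). In case (i), Lemma 2 gives (7). ∎

### 4.5 Motions with one contact per period: proof of Theorem 4

Let $\varsigma=\operatorname{sign}G$, and consider the square-root map of [5] at its bifurcation point,
$$\mathcal N(\zeta)=M\Big(\zeta+\varsigma\sqrt{8\,\mathbf h^T\zeta/a}\ \mathbf e\Big),\qquad \mathbf h^T\zeta>0 .$$
It fixes $\zeta_*=(8G/a)(I-M)^{-1}M\mathbf e$, for which $\mathbf h^T\zeta_*=8G^2/a$. Its derivative there is $M(I+\mathbf e\mathbf h^T/(2G))$. For $|p|\ge1$, the characteristic polynomial of this matrix equals
$$\det(pI-M)\Big(1-\frac1{2G}\sum_{j\ge1}g_jp^{-j}\Big),$$
which cannot vanish if the $g_j$ have the same sign. Under the hypothesis of the theorem, there is a closed ball $\mathcal B$ about $\zeta_*$, in a suitable norm, on which $\mathbf h^T\zeta>0$ and which $\mathcal N$ maps into its interior.

Take the initial states with $V<\varepsilon^2$, $\varsigma c_0>0$ and $z_0/c_0^2\in\operatorname{int}\mathcal B$. We treat all $\delta$ together, so that now $q=\hat q-\delta+h^Tx_e$. Suppose that $\varsigma c_k>0$, $\zeta_k:=z_k/c_k^2\in\mathcal B$ and $|\delta|\le\varepsilon c_k^2$.

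Then (10) holds with $|x_e(t)|+|z_k|$ on the right. This suffices for the proofs of (11)–(19) in period $k$, so $Z_k\asymp c_k^2$. Since $\mathbf h^T\mathbf e=0$, (13) and (16) give, for $|s|\le C|c_k|$,
$$q=\mathbf h^Tz_k-\tfrac a2s^2+O(\sqrt\varepsilon\,c_k^2).$$
Hence $\mu_k=\sqrt{8\mathbf h^Tz_k/a}+O(\sqrt\varepsilon|c_k|)$. By (11) and (17),
$$c_{k+1}=c_k\big(1+O(c_k^2)\big),\qquad \zeta_{k+1}=\mathcal N(\zeta_k)+O(\sqrt\varepsilon)\in\mathcal B .$$
Also $W_{k+1}^{-1}-W_k^{-1}\asymp1$ by (19), and $W_k\asymp c_k^2$.

By induction and (15), estimate (8) holds as long as $|\delta|\le\varepsilon c_k^2$. The same induction gives $c_k^{-2}\le C(c_0^{-2}+k)$, so this condition is met while $|\delta|(c_0^{-2}+k)\le\kappa_1$ for a small $\kappa_1$. For $\delta=0$ it is always met. ∎

### 4.6 Verification of the hypotheses in three examples

Take $b=\rho=1$ and $T=2\pi$, and let $p$ denote the Laplace variable. In each example we prescribe $\hat x$, which determines $r$. We check the hypotheses in a limiting case and then use the fact that they are open conditions.

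In the first two limiting cases, $|\hat w|=1$ and $\hat\phi(t)^T\hat\phi(\tau)=\alpha\cos(t-\tau)+1$. A $2\pi$-periodic rotation of $\theta_S$ then makes $F$ constant, and the adaptation acts on $y_e$ as the negative feedback $\beta+\alpha p/(p^2+1)+1/p$. The eigenvalues of $M$ are $e^{2\pi p_i}$, where the $p_i$ are the poles of this loop.

*First order.* Let $\hat x=\cos t$, $\Omega_1=\{x>1\}$, $\hat A=-\epsilon$, $\hat b=P=1$, $\alpha=\frac12$ and $\beta=\frac32$. The reference is exciting. At $\epsilon=0$, the transfer function from the input direction $\mathbf e$ to $x_e$ is
$$\frac{p(p^2+1)}{(p^2+p+1)(p^2+\frac12p+1)} .$$
There is no cancellation, and the four eigenvalues of $M$ are distinct and nonreal. So (a) holds, and both parts of Theorem 2 apply for small $\epsilon>0$.

*Second order, with a position stop.* Let $\hat x_1=\cos t$, $\Omega_1=\{x_1>1\}$, $h=(-1,0)$, $\alpha=4$, $\beta=3$ and
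$$\hat A=\begin{bmatrix}0&1\\-\frac12&-\frac32\end{bmatrix},\qquad P=\begin{bmatrix}\frac54&\frac12\\ \frac12&1\end{bmatrix},\qquad Q=\begin{bmatrix}\frac12&0\\0&2\end{bmatrix}.$$
As $\hat b\to\infty$ we have $r\to0$, while $S$ remains three-dimensional. In the limit, the transfer function to the first component of $x_e$ is $p(p^2+1)/\big((p+\frac12)(p+1)^4\big)$. Thus $\lambda_1=e^{-\pi}$ and
$$g_j=e^{-t/2}\Big[10-e^{-t/2}\big(10+6t+\tfrac23t^3\big)\Big]_{t=2\pi j}.$$
The bracket is positive at $t=2\pi$ and increases to $10$. So (b) holds with $\varsigma=1$, and all $g_j$ are positive. Theorems 3(i) and 4 apply for large $\hat b$.

*Third order, with an exciting reference.* Let $\hat b=1$ and $\hat x_1=\cos t+\epsilon\cos2t$, with $\epsilon>0$ small. Then $\hat w$ is an invertible linear image of $(\cos t,\sin t,\cos2t,\sin2t)$, so the reference is exciting. Begin with the lossless case
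$$\beta=0,\qquad \det(pI-\hat A)=p(p^2+3),\qquad x^TPx=(3x_1+x_3)^2+3x_2^2+x_3^2 .$$

At $\alpha=0$, the transfer functions to the first component of $x_e$ and to $y_e$ are $H=p/(p^4+5p^2+3)$ and $H_y=(2p^2+3)H$. The poles are $\pm i\varpi_1,\pm i\varpi_2$, where $\varpi_1$, $\varpi_2$ and $\varpi_1\pm\varpi_2$ are irrational. This gives four distinct nonreal eigenvalues of $M$. For $h=(-1,0,0)$, each $g_j$ is a nonzero multiple of $\cos2\pi j\varpi_1-\cos2\pi j\varpi_2\ne0$. By analyticity, all $g_j$ remain nonzero outside a countable set of values of $\alpha$.

For small $\alpha>0$, taking the Schur complement shows that the other four eigenvalues are $1-\alpha\varrho+o(\alpha)$. Here $\varrho$ runs over the eigenvalues of $\int_0^{2\pi}\hat w\,(H_y\hat w)^Tdt$, where $H_y\hat w$ is the periodic response. This matrix is skew-symmetric and invertible, since $H_y$ is odd and is finite and nonzero at $i$ and $2i$. It has rank two at $\epsilon=0$, so its eigenvalues are distinct for small $\epsilon$. All eight eigenvalues of $M$ are therefore simple and nonreal.

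To obtain observability, move the tangency to time $\tau$ by taking $h=(\ddot{\hat x}_1,-\dot{\hat x}_1,0)(\tau)$ and $x_*=\hat x(\tau)$. Assumption 1 holds after a shift of time. A Floquet solution with first component $\varphi$ has output $\ddot{\hat x}_1\varphi-\dot{\hat x}_1\dot\varphi$ at $\tau$. If this analytic function vanished identically, $\varphi$ would be a multiple of $\dot{\hat x}_1$. Since $1$ is not an eigenvalue of $M$, this would force $\varphi$, and then the whole solution, to vanish. So for all but countably many $\tau$, (a) holds and every $g_j$ is nonzero.

Finally, make $\beta$ slightly positive and subtract a small positive multiple of $e_3e_3^TP$ from $\hat A$, which makes $\hat A$ Hurwitz. Add to $P$ a small multiple of a strict Lyapunov matrix, so that $Q>0$. Condition (a), inequality (6) and $g_1,\dots,g_{N+1}\neq0$ persist. Both parts of Theorem 3 apply.

## 5 Conclusions

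A region that the reference only touches can determine the convergence rate of the hybrid adaptive controller of [1]. For bimodal plants, under the stated conditions on the monodromy matrix and the initial state, the controller identifies the jump at the point of tangency, and the tracking error is not integrable. Theorems 2 and 4 give the exact rate $1/t$, while Theorem 3 gives only the lower bound (7). We have not determined the rate for general spectra outside these hypotheses, or for an attracting residual jump when $h_n\ne0$ and $n\ge2$.
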